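\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\def\w{\mathbf w}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\uu{\mathbf u}
\def\vv{\mathbf v}
\def\pp{\mathbf p}
\def\bb{\mathbf b}
\def\ee{\mathbf e}
\def\bt{\mathbf t}
\def\O{\mathcal O}
\def\ZZ{\mathbb Z}
\def\CC{\mathbb C}
\def\TT{\mathbb T}
\def\RR{\mathbb R}
\def\EE{\mathbb E}

\begin{document}
\title{Robust and Tractable Exponential Analysis\\ from an Asymptotically Minimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The following question is basic in radar, tomography and array processing. How many samples of a signal
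$$
f(\x)=\sum_{k=1}^K A_k\exp(-i\langle\x,\w_k\rangle),\qquad A_k\in\CC,\quad \w_k\in[-\pi,\pi]^q,
$$
are needed to find its parameters stably and in polynomial time? There are $(q+2)K$ real unknowns, so at least $(q+2)K/2$ complex samples are necessary, even with exact data and unlimited computation. We prove that $(1+o(1))(q+2)K/2$ samples suffice, uniformly in $q\ge2$. The samples lie on random lines chosen without knowledge of the signal. Every signal is recovered with probability $1-o(1)$, and the noise is amplified by a fixed power of $q$, $K$, the dynamic range, and the reciprocal of the minimal distance between the frequencies. The frequencies need not be random, lie on a grid, or have separated projections. We also show that sampling in a single direction can be superpolynomially unstable, however that direction is chosen.
\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
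$\gamma$, $T$ & $(\log K)^{-1/10}$ and $\lceil\gamma K\rceil$\\
$\Delta$ & step vector of a sampling line\\
$\epsilon$, $\sigma$ & noise level and working accuracy\\
$\TT$ & unit circle in $\CC$\\
$\ee_1,\dots,\ee_q$ & standard basis of $\RR^q$\\
$K$, $K'$ & known bound on the number of terms, and their actual number\\
$P$ & size parameter, Eqn.~\eqref{eq:class}\\
$\preceq$, $\O^*$ & estimates up to a fixed power of $P$, Section~\ref{sec:background}
\end{tabular}

\section{Introduction}
Imaging a scene of point scatterers and estimating directions of arrival both lead to multidimensional exponential analysis. One observes finitely many noisy values of
\begin{equation}\label{eq:signal}
f(\x)=\sum_{k} A_k\exp(-i\langle\x,\w_k\rangle),\qquad \x\in\RR^q,
\end{equation}
and has to find the number of terms, the amplitudes $A_k$ and the frequencies $\w_k\in\RR^q$. A method should be robust under noise, run in polynomial time, and use few samples. With $K$ terms there are $(q+2)K$ real unknowns, and each sample supplies two real numbers. The question is how far above $(q+2)K/2$ samples one has to go to obtain robustness and tractability.

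In the univariate case, Prony's method uses $2K$ exact samples. Since the frequencies are real, one may also use the conjugated and reflected data, which lowers the count to about $3K/2$ \cite{pillai}. However, closely spaced frequencies can amplify the noise exponentially \cite{moitra}. Giesbrecht, Labahn and Lee \cite{gll} proposed a random sampling step to spread the frequencies apart.

Multivariate versions of Prony's method are given in \cite{kunis,sauer}, and $\O(K\log^{q-1}K)$ fixed samples determine the signal uniquely \cite{dkp}. Cuyt and Lee \cite{cuyt} showed that $(q+1)K$ exact samples on $q$ parallel lines suffice when the projected frequencies are distinct. This is the minimal number if the exponents may be complex. They left the numerical effect of the choice of lines for further study.

Mhaskar, Kitimoon and Raj \cite{mkr} made sampling on lines robust by means of localized kernels. They use $\O(qn)$ samples, where $n$ is at least proportional to the reciprocal of the minimal separation of the \emph{projected} frequencies. They point out that it is not known how to choose directions which make this separation large without knowing the ground truth. For some signals, their condition forces $n$ to be of order $K^2$ in every direction (Remark~\ref{rem:square}).

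Robust algorithms for arbitrary separated frequencies use a number of samples which is about quadratic in $K$ \cite{huang}, or linear in $K$ up to logarithmic factors \cite{price,jin,kalavasis}. In high dimensions, the best such bound we know is that of Kalavasis, Kothari, Li and Zampetakis \cite{kalavasis}, which is $qK$ times logarithmic factors. For random frequencies on a grid, $\O(K)$ samples can suffice \cite{ghazi}. We know of no published robust algorithm for arbitrary real frequencies that uses $\O(qK)$ samples.

In this paper, we prove that robustness and tractability cost asymptotically no samples at all. For every $q\ge2$, the parameters can be found in polynomial time, with polynomial amplification of the noise, from $(1+o(1))(q+2)K/2$ nonadaptive samples. In the plane this is $2K$ samples to leading order, where the exact method of \cite{cuyt} uses $3K$.

We make no attempt to find a direction which is good for all the terms, and we show that there may be none. Instead we prove that a random direction is good for all but $o(K)$ terms, even though the matrices involved are almost square. The proof compares Cauchy's determinant formula with Hadamard's inequality. The logarithm of a Cauchy determinant is a sum over pairs of nodes, so it is enough that each difference of frequencies is nearly equidistributed after projection. The remaining terms are then found from $o(qK)$ further samples.

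Section~\ref{sec:model} describes the model, and Section~\ref{sec:background} develops two univariate procedures. In Section~\ref{sec:main} we state the results, prove the lower bounds, and construct filters on a random line. The algorithms and the proof of the main theorem are in Section~\ref{sec:alg}.

\section{System model}\label{sec:model}
In tomographic imaging, \eqref{eq:signal} is the Fourier transform of the reflectivity $\sum_kA_k\delta_{\w_k}$; see \cite[Section~2]{mkr}. Let $q\ge2$ and $P\ge\max(q,K)$. We denote by $\mathcal F(q,K,P)$ the class of signals \eqref{eq:signal} with $K'\le K$ terms such that
\begin{equation}\label{eq:class}
\w_k\in[-\pi,\pi]^q,\qquad |\w_j-\w_k|\ge1/P\quad(j\ne k),\qquad 1/P\le|A_k|\le1 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm. After scaling, every exponential sum with real frequencies belongs to such a class.

Knowing only $q$, $K$ and $P$, we draw a finite set $\Omega\subset\RR^q$. As in \cite{cuyt} and the experiments in \cite{mkr}, the points need not have integer coordinates. We then receive data $\tilde f$ with
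\begin{equation}\label{eq:noise}
|\tilde f(\x)-f(\x)|\le\epsilon,\qquad\x\in\Omega .
\end{equation}
The signal is fixed before $\Omega$ is drawn. The noise is arbitrary, and may depend on all our random choices. An \emph{operation} is an arithmetic operation, a comparison, an integer part, or the evaluation of an elementary function. As is usual for Prony type methods, we count the computation of the zeros of a univariate polynomial separately.

\section{Theoretical background}\label{sec:background}

\noindent\textbf{Constant convention}

\medskip
\textit{We assume throughout that $K$ exceeds a suitable absolute constant. The letter $c$ stands for an absolute positive constant which may change at each occurrence, while $c_0,c_1,\dots$ keep their values. We write $X\lesssim Y$ if $X\le cY$, $X\preceq Y$ if $X\le P^cY$, and $X=\O^*(Y)$ if $|X|\preceq Y$. A number $\sigma>0$ is \emph{small} if $\sigma\le P^{-c}$, with $c$ sufficiently large in terms of the exponents in the hypotheses at hand. The exponents hidden in $\preceq$ never depend on $\sigma$. All degrees, dimensions, sample indices and numbers of terms are $\preceq1$.}
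\medskip

In this section we consider a sequence
\begin{equation}\label{eq:seq}
Y(\ell)=\sum_j\mu_j\uu_jz_j^\ell,\qquad z_j\in\TT,\quad \mu_j\in\CC,\quad\uu_j\in\CC^m,\quad |\mu_j|,|\uu_j|\preceq1,
\end{equation}
and data $\tilde Y=Y+\O^*(\sigma)$ on an interval $I$ of integers, where $\sigma$ is small. The $z_j$ are called \emph{nodes}.

A polynomial $p(z)=\sum_jp_jz^j$ acts on sequences by $(pY)(\ell)=\sum_jp_jY(\ell+j)$. If its coefficients are in $\CC^m$, the products are read as $p_j^TY(\ell+j)$. Thus a scalar polynomial maps
\begin{equation}\label{eq:action}
z^\ell\mapsto p(z)z^\ell,\qquad \ell z^\ell\mapsto\big(\ell p(z)+zp'(z)\big)z^\ell .
\end{equation}
Let $\|p\|$ be the Euclidean norm of the coefficients. A \emph{filter} is a polynomial with $\|p\|\preceq1$. A scalar filter $L$ \emph{isolates} the term $k$ if $L(z_k)=1$ and $L(z_j)=\O^*(\sigma)$ for $j\ne k$. A vector filter $\pp$ isolates it if $\pp(z_k)^T\uu_k=1$ and $\pp(z_j)^T\uu_j=\O^*(\sigma)$ for $j\ne k$. The isolation is \emph{exact} if these error terms vanish. Such filters take the place of the localized kernel in \cite{mkr}. They depend on the unknown nodes, but the following two procedures require only their existence.

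\subsection{Finding nodes and coefficients}
Fix a degree $n$ and put $\vv(z)=(1,z,\dots,z^{n+1})^T$. Let $\tilde H$ be the matrix whose columns are all the strings of $n+2$ consecutive values of the individual components of $\tilde Y$. We use a regularized form of Capon's function \cite{capon},
\begin{equation}\label{eq:capon}
\phi(z)^2=\min_{\y}\big\{|\tilde H\y-\vv(z)|^2+\sigma^2|\y|^2\big\}
=\sigma^2\vv(z)^*(\tilde H\tilde H^*+\sigma^2\mathrm{Id})^{-1}\vv(z),\qquad z\in\TT .
\end{equation}
This is a trigonometric polynomial, with at most $n+1$ strict local minima.

\begin{lemma}\label{lem:nodes}
Let all $\mu_j=1$ and $|I|\ge n+n'+2$. Suppose that the term $k$ is isolated by a scalar filter $L$ of degree $\le n$ and by a vector filter $\pp$ of degree $\le n'$. Then
\begin{equation}\label{eq:lower}
|z-z_k|\,|L(z)|\preceq\phi(z),\qquad z\in\TT,
\end{equation}
and $\phi$ has a strict local minimum $\hat z$ with $|\hat z-z_k|+\phi(\hat z)\preceq\sigma$.
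\end{lemma}

\begin{proof}
We have $(\pp\tilde Y)(\ell)=z_k^\ell+\O^*(\sigma)$. Taking for $\y$ a unimodular multiple of the coefficient vector of $\pp$, we get $\phi(z_k)\preceq\sigma$.

Let $Q(z)=(z-z_k)L(z)$, identified with its coefficient vector. Then $Q^T\tilde H=\O^*(\sigma)$. If $\y$ is the minimizer in \eqref{eq:capon}, then $\sigma|\y|\le\phi(z)$, and so
$$
|Q(z)|\le|Q^T(\vv(z)-\tilde H\y)|+|Q^T\tilde H\y|\preceq\phi(z).
$$
This is \eqref{eq:lower}. On an arc $|z-z_k|\le P^{-c}$ we have $|L|\ge1/2$. A minimizer $\hat z$ of $\phi$ on this arc therefore satisfies $|\hat z-z_k|\preceq\phi(\hat z)\preceq\sigma$. Hence every minimizer is an interior point. In particular $\phi$ is not constant, and the minimum is strict.
\end{proof}

The second procedure follows the error locator idea of Welch and Berlekamp \cite{wb}. We are given a \emph{dictionary} of pairs $(\hat\uu_j,\hat z_j)\in\CC^m\times\TT$ with $|\hat\uu_j|\preceq1$, some of which may be wrong. For an entry $k$, we solve the linear least squares problem
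\begin{equation}\label{eq:fit}
\mathcal E^2=\min\Big\{\sum_\ell\Big|(p\tilde Y)(\ell)-\sum_j\xi_j\hat\uu_j\hat z_j^\ell\Big|^2+\sigma^2\big(\|p\|^2+|\xi|^2\big)\Big\}.
\end{equation}
The unknowns are the complex numbers $\xi_j$ and a scalar polynomial $p$ of degree $\le n$ with $p(\hat z_k)=1$. The sum is over all $\ell$ for which $(p\tilde Y)(\ell)$ is determined by the data for every such $p$. We call $\xi_k$ the \emph{fitted coefficient} of the entry $k$.

\begin{lemma}\label{lem:fit}
Suppose that some entries, including $k$, are matched one to one with terms of \eqref{eq:seq}, so that $|\hat\uu_j-\uu_j|+|\hat z_j-z_j|\preceq\sigma$ for the matched $j$. Suppose that a scalar filter $\Lambda$ of degree $\le n$ equals $1$ at $z_k$ and is $\O^*(\sigma)$ at the nodes of all unmatched terms and entries. Suppose also that a vector filter $\pp$ of degree $\le n'$ isolates the term $k$, and that $|I|>2n+n'$. Then $\mathcal E\preceq\sigma$ and $\xi_k=\mu_k+\O^*(\sigma)$.
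\end{lemma}

\begin{proof}
Take $p=\Lambda/\Lambda(\hat z_k)$, $\xi_j=\mu_jp(z_j)$ for the matched entries, and $\xi_j=0$ for the others. This shows that $\mathcal E\preceq\sigma$. Hence the minimizer has $\|p\|,|\xi|\preceq1$, and its residual sequence is $\O^*(\sigma)$. Applying $\Lambda$ and then $\pp$ to that sequence, we obtain $\mu_kp(z_k)-\xi_k=\O^*(\sigma)$. Finally, $p(z_k)=p(\hat z_k)+\O^*(\sigma)=1+\O^*(\sigma)$.
\end{proof}

\subsection{Probabilistic background}
We write $\Delta\sim\mathcal N(R)$ if the $q$ coordinates of $\Delta$ are independent centered Gaussian variables with standard deviation $R$. Then $\mathsf{Prob}(|\Delta|>PR)\le1/P$, and $\zeta=\exp(-i\langle\Delta,\y\rangle)$ satisfies
\begin{equation}\label{eq:gauss}
\EE\,\zeta^j=\exp(-j^2R^2|\y|^2/2),\qquad j\in\ZZ .
\end{equation}
In particular, if $R|\y|\ge1$, the density of $\zeta$ with respect to the uniform distribution on $\TT$ is at most $3$.

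Let $S$ have the Cauchy density $R/(\pi(R^2+S^2))$, which is the Poisson kernel at $iR$. If $\psi$ is entire and bounded in the upper half plane, then \cite[Chapter~II]{garnett}
\begin{equation}\label{eq:jensen}
\EE\log|\psi(S)|\ge\log|\psi(iR)| .
\end{equation}

Finally, if $J$ independent events each have probability at least $9/10$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\mathsf{Prob}(\text{fewer than $3J/4$ of them occur})\le e^{-J/25}.
\end{equation}

\section{Main result}\label{sec:main}
The results are stated in Section~\ref{sec:statement}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:filters} contains the estimates on which the main theorem rests.

\subsection{Main Theorem}\label{sec:statement}
\begin{theorem}\label{theo:main}
There are absolute constants $C$ and $K_0$ with the following property. Let $q\ge2$, $K\ge K_0$, $P\ge\max(q,K)$ and $\gamma=(\log K)^{-1/10}$. There are a randomized algorithm and a random set $\Omega\subset\RR^q$, depending only on $q,K,P$, such that $\Omega$ lies on at most $Cq\log K$ lines and
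\begin{equation}\label{eq:count}
|\Omega|\le(1+C\gamma)\,\frac{(q+2)K}{2}.
\end{equation}
For each $f\in\mathcal F(q,K,P)$, the following statements hold together with probability at least $1-C\gamma$.
\begin{itemize}
\item (\textbf{Robustness})\\
For all $0\le\epsilon\le P^{-C}$ and all data satisfying \eqref{eq:noise}, the algorithm finds the number $K'$ of terms. After a relabeling, its iterates satisfy
\begin{equation}\label{eq:error}
\max_k\big(|A_k^{(j)}-A_k|+|\w_k^{(j)}-\w_k|\big)\le P^C\epsilon+2^{-j},\qquad j=0,1,\dots .
\end{equation}
\item (\textbf{Tractability})\\
The initial iterate requires the zeros of at most $C\log K$ polynomials of degree at most $CK$, and $(qK)^C$ operations. Each further iterate requires $(qK)^C$ operations.
\item (\textbf{Aperture})\\
Every $\x\in\Omega$ satisfies $|\x|\le P^C$.
\end{itemize}
\end{theorem}

When $\epsilon=0$, the iterates converge to the exact parameters. Part (a) below therefore shows that the leading term of \eqref{eq:count} is optimal. Part (b) shows why more than one direction is needed.

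\begin{theorem}\label{theo:lower}
{\rm (a)} Consider any measurable randomized method which chooses $\Omega$ independently of the signal and receives exact data. For Lebesgue almost every $f\in\mathcal F(q,K,P)$ with $K$ terms, the probability that $|\Omega|<(q+2)K/2$ and the method returns $f$ is zero.

{\rm (b)} Fix $q$, and let $\lambda=c_0\log K/\log\log K$, where $c_0>0$ is a suitable absolute constant. For infinitely many $K$ there is a set of frequencies with the following property. For every $\Delta\in\RR^q$ and all $\x_1,\dots,\x_J\in\RR^q$ with $J\le\lambda$, there are $f,g\in\mathcal F(q,K,K^2)$ with these frequencies, one of whose amplitudes differs by $1/4$, such that
$$
|(f-g)(\x_j+\ell\Delta)|\le2^{-\exp(\lambda)},\qquad 1\le j\le J,\quad|\ell|\le Ke^{\lambda}.
$$
\end{theorem}

\begin{rem}{\rm
Theorem~\ref{theo:main} is asymptotic, and we have not optimized $C$, $K_0$ or $\gamma$. It concerns data with $\O(\log P)$ correct digits. The methods of \cite{mkr,price,kalavasis} use more samples, but tolerate much more noise. A univariate signal may be regarded as a bivariate one, so for $q=1$ the theorem gives robust recovery from $(2+o(1))K$ samples, which is Prony's count.\qed}
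\end{rem}

\subsection{Lower bounds and a univariate example}\label{sec:lower}
\noindent\textsc{Proof of Theorem~\ref{theo:lower}.}
(a) Fix the random choices, and suppose that $2|\Omega|<(q+2)K$. The map from parameters to samples is real analytic. Off a null set its rank is locally constant, so that in local coordinates it is a projection with fibers of positive dimension. Each fiber contains at most $K!$ parameter vectors of signals in the class which are returned correctly. These vectors thus form a null set. Fubini's theorem, applied to the parameters and the random choices, completes the proof.

(b) We use the construction of Green and Ruzsa \cite{green} of small sets containing progressions with every difference. Let $Q$ be the product of the first $m$ odd primes, and $\nu=\lfloor(3/2)^{m/4}\rfloor$. Let $y_d\in[0,Q)$ be the residue of $d^2$ modulo $Q$, and put
$$
E=\{y_d+jd:1\le d\le Q,\ 0\le j\le\nu\}\subset[0,(\nu+1)Q).
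$$
Since $4(y_d+jd)\equiv(2d+j)^2-j^2$, each $j$ contributes at most $\prod_{p|Q}(p+1)/2\le(2/3)^mQ\le Q/\nu^4$ residues. Hence $|E|\le(\nu+1)^2Q/\nu^4$, and so $|E|\le K:=\lfloor4Q/\nu^2\rfloor$. Since $\log Q$ is of order $m\log m$, we have $(\nu+1)Q\le K^2$ and $\log\nu\gtrsim\log K/\log\log K$ for large $m$. Choose $c_0$ so that $\nu\ge4\cdot26^{\lambda+1}$. The frequencies are $y\w$, $y\in E$, where $\w=\ee_1/((\nu+1)Q)$.

We have $26^J\cdot26\nu K\le Q$. By the pigeonhole principle, there is $1\le d\le Q$ such that each $d\langle\x_j,\w\rangle$ is within $1/4$ of $2\pi\ZZ$, and $d\langle\Delta,\w\rangle$ is within $1/(4\nu K)$ of $2\pi\ZZ$. The exponential sum
$$
e^{-iy_d\langle\x,\w\rangle}\big(1-e^{-id\langle\x,\w\rangle}\big)^\nu
$$
has its frequencies in our set and modulus at most $2^{-\nu}$ at all the sample points. Scale it down so that its largest coefficient has modulus $1/4$. Let $f$ have all amplitudes equal to $1/2$, and obtain $g$ by adding the scaled sum to $f$.\qed

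\begin{rem}\label{rem:square}{\rm
Take instead $E=\{0,\dots,N-1\}\cup\{N,2N,\dots,N^2\}$, so that $K=2N$. Its differences include $1,\dots,N^2$. By the pigeonhole principle, for every $\Delta$ two projected frequencies are within $8\pi/K^2$ of each other modulo $2\pi$. Thus a method which needs all the projections to be separated by about $1/n$ requires $n\gtrsim K^2$.\qed}
\end{rem}

\subsection{Filters on a random line}\label{sec:filters}
From now on, $f\in\mathcal F(q,K,P)$ is fixed. Increasing $K$ and $P$ by $1$ if necessary, we assume that $K$ is even. Put $T=\lceil\gamma K\rceil$ and $d=\gamma^7K$. Draw independently $\Delta\sim\mathcal N(P^2)$, $\mathbf g\sim\mathcal N(1)$, and a Cauchy variable $S$ with $R=P^7$. Let
\begin{equation}\label{eq:nodes}
\x_0=S\mathbf g,\qquad z_k=e^{-i\langle\Delta,\w_k\rangle},\qquad a_k=A_ke^{-i\langle\x_0,\w_k\rangle},\qquad\omega_k=\overline{a_k}/a_k,\qquad \uu_k=(a_k,\overline{a_k})^T.
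\end{equation}
For $m=1,2$, let $U_{m,n}$ be the matrix whose $k$-th column has the entries $\omega_k^rz_k^\ell$, $0\le r<m$, $0\le\ell<n$.

\begin{lemma}\label{lem:det}
With probability at least $1-c\gamma$, each of $U_{1,K+T}$ and $U_{2,K/2+T}$ has at most $d$ singular values less than $1$.
\end{lemma}

\begin{proof}
Deleting columns cannot increase the number of singular values less than $1$. We may therefore add terms, keeping the frequencies $1/P$-separated, and assume that $K'=K$. Fix $m$, and put
$$
\kappa=K/m,\qquad\tau=\frac{\log K}{2K},\qquad\rho=e^{-\tau},\qquad H=\tau\kappa(\kappa+1)/2+2K .
$$
Note that $1\le K(1-\rho)\le\log K$. Let $\y_k=(K^{-1/2}\rho^{(\ell-\kappa)/2}z_k^\ell)_{\ell\ge0}$. Let $W$ have the columns $\y_k$ if $m=1$, and $\y_k\oplus\omega_k\y_k$ if $m=2$. Put $G=W^*W$. We will estimate
\begin{equation}\label{eq:deficit}
\mathfrak D=\log\det(\mathrm{Id}+G)-\log\det G=\sum_{j}\log(1+1/\nu_j),
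\end{equation}
where the $\nu_j$ are the eigenvalues of $G$.

A row of $W$ with index $\ell$ has squared norm $\rho^{\ell-\kappa}$. Hadamard's inequality, applied to the finite sections of $\mathrm{Id}+WW^*$, gives
\begin{equation}\label{eq:hadamard}
\log\det(\mathrm{Id}+G)\le m\sum_{\ell\ge0}\log(1+\rho^{\ell-\kappa})\le m\Big(\frac{\tau\kappa(\kappa+1)}2+\frac2{1-\rho}\Big)\le mH .
\end{equation}
For a set $F$ of $\kappa$ indices, let $\Psi_F=\bigwedge_{k\in F}\y_k$ and $X_F=H-\log|\Psi_F|^2$. The number $|\Psi_F|^2$ is a Gram determinant, and the same use of Hadamard's inequality shows that $X_F\ge0$. Cauchy's determinant formula gives
$$
|\Psi_F|^2=\det\Big(\frac{K^{-1}\rho^{-\kappa}}{1-\rho\overline{z_j}z_k}\Big)_{j,k\in F}
=\frac{\rho^{-\kappa(\kappa+1)/2}}{(K(1-\rho))^\kappa}\prod_{\substack{j,k\in F\\ j<k}}\frac{|1-\overline{z_j}z_k|^2}{|1-\rho\overline{z_j}z_k|^2}.
$$
In $L^2(\TT)$ we have $\log(|1-\zeta|/|1-\rho\zeta|)=-\sum_{l\ge1}l^{-1}(1-\rho^l)\Re\zeta^l$. By \eqref{eq:gauss} and \eqref{eq:class}, the logarithm of each factor of the product has expectation at least $-4e^{-P^2/2}$. Therefore, for each fixed $F$,
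\begin{equation}\label{eq:XF}
\EE X_F\le2K+\kappa\log\log K+1\lesssim K\log\log K .
\end{equation}
If $m=1$, then $\mathfrak D\le X_F$ with $F=\{1,\dots,K\}$.

Now let $m=2$. We have $\omega_k=(\overline{A_k}/A_k)e^{iSt_k}$ with $t_k=2\langle\mathbf g,\w_k\rangle$. Outside an event of probability $1/P$, the $t_k$ are $P^{-4}$-separated. Fix such a $\mathbf g$, and let $F_0$ index the $\kappa$ smallest $t_k$. This set does not depend on $\Delta$ or $S$. The number $\det G$ is the squared norm of the exterior product of the columns of $W$. The orthogonal component of this product with $\kappa$ factors from each summand is
$$
\sum_{|F|=\kappa}\pm\Big(\prod_{k\in F}\omega_k\Big)\Psi_{F^c}\otimes\Psi_F .
$$
Take its inner product with the unit vector along $\Psi_{F_0^c}\otimes\Psi_{F_0}$, and multiply by $\exp(-iS\sum_{k\in F_0}t_k)$. We obtain
$$
\det G\ge|\psi(S)|^2,\qquad\psi(S)=\sum_{|F|=\kappa}\alpha_Fe^{iS\vartheta_F},
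$$
where $\vartheta_{F_0}=0$, all other $\vartheta_F$ are at least $P^{-4}$, and the $\alpha_F$ do not depend on $S$. With $X=X_{F_0}+X_{F_0^c}$, we have $|\alpha_F|\le e^H$ and $|\alpha_{F_0}|=e^{H-X/2}$. By \eqref{eq:XF}, $X\le K^2$ with probability at least $1-\gamma$. In that case
$$
|\psi(iP^7)|\ge|\alpha_{F_0}|\big(1-2^Ke^{K^2/2-P^3}\big)\ge|\alpha_{F_0}|/2,
$$
and \eqref{eq:jensen} and \eqref{eq:hadamard} show that the expectation of $\mathfrak D$ over $S$ is at most $X+\log4$.

Since $\mathfrak D\ge0$, Markov's inequality now shows in both cases that $\mathfrak D\le\gamma^{-1}K\log\log K$ with probability at least $1-c\gamma$. Let $t=\tau T/2\ge\gamma^{-9}/4$. By \eqref{eq:deficit}, at most $4\gamma^8K\log\log K$ eigenvalues of $G$ are less than $e^{-t}$.

Write $G=G_1+G_2$, where $G_2$ comes from the rows with $\ell\ge\kappa+T$. The trace of $G_2$ is $m\rho^T/(1-\rho)\le2Ke^{-2t}$, so at most $4Ke^{-t}$ of its eigenvalues exceed $e^{-t}/2$. By the min-max principle, $G_1$ has at most $4\gamma^8K\log\log K+4Ke^{-t}\le d$ eigenvalues less than $e^{-t}/2$. Finally, with $U=U_{m,\kappa+T}$, we have $G_1\le K^{-1}\rho^{-\kappa}U^*U\le K^{-1/2}U^*U$, and $K^{1/2}e^{-t}/2\ge1$.
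\end{proof}

For a general matrix, a single small singular value can make every column nearly dependent on the others. The shift structure of our matrices rules this out.

\begin{lemma}\label{lem:most}
Assume the conclusion of Lemma~\ref{lem:det}.

{\rm (a)} Let $Z\subset\TT$ be any finite set. For all but $d+3|Z|/\gamma$ indices $k$, some filter of degree $<T$ equals $1$ at $z_k$ and vanishes on $Z$.

{\rm (b)} There is a set $B_0$ with $|B_0|\lesssim\gamma^6K$ such that every term $k\notin B_0$ of $\sum_k\uu_kz_k^\ell$ is isolated exactly by a scalar filter $L_k$ of degree $<K+2T$, and by a vector filter $\pp_k$ of degree $<K/2+2T$.
\end{lemma}

\begin{proof}
Let $N=\lceil(K+T)/T\rceil\le3/\gamma$. For a set $F$ of indices, let $V_F$ consist of the corresponding columns of $U_{1,T}$, and let $r(F)$ be the number of its singular values which are at least $N^{-1/2}$. We claim that
\begin{equation}\label{eq:rank}
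|F|\le d+Nr(F).
\end{equation}
The same columns of $U_{1,NT}$ form a stack of $N$ copies of $V_F$, each multiplied on the right by a unitary diagonal matrix. This stack is at distance less than $1$, in operator norm, from a matrix of rank at most $Nr(F)$. It also has at least $|F|-d$ singular values which are at least $1$. This proves \eqref{eq:rank}.

(a) Let $F$ index the columns of $U_{1,T}$ at distance less than $1/K$ from the span of the vectors $(z^\ell)_{0\le\ell<T}$, $z\in Z$. Then $V_F$ is within $K^{-1/2}<N^{-1/2}$ of a matrix of rank at most $|Z|$. So $r(F)\le|Z|$, and \eqref{eq:rank} bounds $|F|$. For $k\notin F$, duality gives the required polynomial, with norm at most $K$.

(b) Fix $m\in\{1,2\}$ and let $n=K/m+T$. Let $F$ index the columns of $U_{m,n+T}$ at distance less than $K^{-4}$ from the span of the other columns. For each $k\in F$, there is a vector with $k$-th coordinate $1$ whose image has norm less than $K^{-4}$. Combine these vectors with independent coefficients, uniform in the disc of radius $K$. Each coordinate in $F$ then has modulus less than $1$ with probability at most $K^{-2}$. Hence there is $\y$ with
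$$
|y_k|\ge1\quad(k\in F),\qquad|U_{m,n+T}\,\y|\le K^{-2}.
$$
For a polynomial $p$ of degree $<T$, let $\y_p=(y_kp(z_k))_k$. The vector $U_{m,n}\y_p$ is a combination, with the coefficients of $p$, of $T$ subvectors of $U_{m,n+T}\y$. Its norm is thus at most $\sqrt TK^{-2}\|p\|$. On the other hand, $|\y_p|\ge|V_F^Tp|\ge N^{-1/2}\|p\|$ for all $p$ in a space of dimension $r(F)$. Since $\sqrt TK^{-2}<N^{-1/2}$, the matrix $U_{m,n}$ has at least $r(F)$ singular values less than $1$. So $r(F)\le d$, and $|F|\le(N+1)d$.

Let $B_0$ be the union of the two sets $F$. For $k\notin B_0$, duality gives combinations of the rows, with coefficient norm at most $K^4$, which equal $1$ in column $k$ and $0$ in the other columns. For $m=1$ this is $L_k$. For $m=2$ we divide by $a_k$ to obtain $\pp_k$.
\end{proof}

To deal with the exceptional terms, we need a statement about one prescribed point. Here a constant factor in the degree is harmless.

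\begin{lemma}\label{lem:one}
Let $M\ge1$, $1\le s\le P$, and let $n\ge30(M+3)s$ be an integer. Let $Z$ consist of at most $s$ points of $\RR^q$, each at distance at least $1/R$ from $\x$. Draw $\Delta'\sim\mathcal N(R)$, and write $z(\y)=e^{-i\langle\Delta',\y\rangle}$. With probability at least $9/10$, there is a polynomial $L$ of degree $\le n$ such that
$$
\|L\|\le2P,\qquad L(z(\x))=1,\qquad|L(z(\y))|\le P^{-M}\quad(\y\in Z).
$$
\end{lemma}

\begin{proof}
Let $\tau=\log P/(15s)$ and $\rho=e^{-\tau}$. Consider
$$
B(z)=\prod_{\y\in Z}\frac{\sqrt\rho\,(z-z(\y))}{1-\rho\,\overline{z(\y)}z}=\sum_{j\ge0}b_jz^j .
$$
This is a Blaschke product for the disc of radius $\rho^{-1/2}$, so $\sum_j|b_j|^2\rho^{-j}=1$. On $\TT$, the negative logarithm of the modulus of each factor is nonnegative and has mean $\tau/2$. By the density bound following \eqref{eq:gauss}, $\EE(-\log|B(z(\x))|)\le3s\tau/2=(\log P)/10$. Hence $|B(z(\x))|\ge1/P$ with probability at least $9/10$.

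The Taylor polynomial $B_n$ of degree $n$ has norm at most $1$. On $\TT$, the Cauchy--Schwarz inequality gives $|B-B_n|\le\rho^{n/2}(1-\rho)^{-1/2}\le P^{-M-2}$. We take $L=B_n/B_n(z(\x))$.
\end{proof}

\section{Multivariate algorithms}\label{sec:alg}
The method has three stages. A first pass on $q$ parallel lines finds all but $o(K)$ terms. Two rounds of repair find the others and remove the false ones. A Newton type iteration then brings the error down to the level of the noise.

\medskip\noindent\textbf{Registration.}
The coordinates of a frequency are tied to its node by shifted copies of the line, as in \cite{cuyt,mkr}. We take the shifts to be very short. To first order, each shifted line then carries only $K$ new \emph{real} unknowns, which enter linearly. This is why about $K/2$ samples on it suffice.

\medskip\noindent\textbf{Performance assessment.}
A \emph{list} is a finite collection of pairs $(\hat A,\hat\w)$ with $|\hat A|\le1$ and $\hat\w\in[-\pi,\pi]^q$. All computed amplitudes and frequencies are projected onto these convex sets, which does not increase their errors. An undefined quantity, such as $\arg0$, is given the value $0$. We speak of an \emph{$(\alpha,s)$-list} if entries can be matched one to one with terms of $f$, with $|\hat A-A_k|+|\hat\w-\w_k|\le\alpha$, so that the total number of unmatched entries and terms is at most $s$.

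\subsection{The first pass}
Let $\Delta=(\Delta_1,\dots,\Delta_q)$ and $\x_0$ be as in Section~\ref{sec:filters}, and let $h$ be small. Put $\bb_2=\Delta-\ee_1/2$, and $\bb_r=\ee_r$ for $3\le r\le q$. We sample at
\begin{equation}\label{eq:design}
\x_0+\ell\Delta\quad(|\ell|\le3K/4+3T),\qquad\x_0+h\bb_r+\ell\Delta\quad(|\ell|\le K/4+3T,\ 2\le r\le q).
\end{equation}
These are at most $(q+2)K/2+q(6T+1)$ points. With $D_r(\ell)=ih^{-1}\big(f(\x_0+h\bb_r+\ell\Delta)-f(\x_0+\ell\Delta)\big)$, we form the forward--backward sequences
\begin{align}
Y(\ell)&=\big(f(\x_0+\ell\Delta),\overline{f(\x_0-\ell\Delta)}\big)^T=\sum_k\uu_kz_k^\ell,\label{eq:Y}\\
Y_r(\ell)&=\big(D_r(\ell),\overline{D_r(-\ell)}\big)^T=\sum_k\langle\bb_r,\w_k\rangle\uu_kz_k^\ell+\O^*(h).\label{eq:Yr}
\end{align}
The last estimate holds on the event $\mathcal G$ on which the conclusion of Lemma~\ref{lem:det} is valid, $|\Delta|+|\x_0|\le P^{10}$, and $|\Delta_2|\ge1$. This event has probability at least $1-c\gamma$.

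\medskip\noindent\textbf{Algorithm 1.} Set $\sigma=h$.
\begin{enumerate}
\item Form $\phi$ from $\tilde Y$ with $n=K+2T$. Among its strict local minima with $\phi\le P^{c_1}\sigma$, choose a maximal $\sqrt\sigma$-separated set $\mathcal C$. Let $V$ have the columns $\vv(z)$, $z\in\mathcal C$. Keep the points $\hat z_j$ whose diagonal entry in $\Pi=\mathrm{Id}-\sigma(V^*V+\sigma\mathrm{Id})^{-1}$ is at least $1/2$.
\item Apply \eqref{eq:fit} to the first component of $\tilde Y$, with $n=T$ and the dictionary $(1,\hat z_j)$. Call the fitted coefficients $\hat a_j$.
\item For $2\le r\le q$, apply \eqref{eq:fit} to $\tilde Y_r$, with $n=T$ and the dictionary $((\hat a_j,\overline{\hat a_j})^T,\hat z_j)$. Use the fitted coefficients as estimates of $\langle\bb_r,\w_j\rangle$.
\item Compute $(\hat A_j,\hat\w_j)$ by inserting the estimates into the identities $w_{j,r}=\langle\bb_r,\w_j\rangle$ for $r\ge3$, and
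$$
w_{j,1}=-2\arg\big(z_je^{i\langle\bb_2,\w_j\rangle}\big),\qquad
\Delta_2w_{j,2}=\langle\bb_2,\w_j\rangle+\frac{w_{j,1}}2-\sum_{r\ne2}\Delta_rw_{j,r},\qquad A_j=a_je^{i\langle\x_0,\w_j\rangle}.
$$
\end{enumerate}

\begin{prop}\label{prop:first}
Let $c_1$ be a sufficiently large absolute constant. On $\mathcal G$, if $h$ is small and the noise is at most $h^2$, then Algorithm~1 returns a $(P^ch,\gamma^3K)$-list.
\end{prop}

\begin{proof}
The data for \eqref{eq:Y} and \eqref{eq:Yr} have errors $\O^*(\sigma)$. Let $k\notin B_0$. By Lemma~\ref{lem:nodes} and the choice of $c_1$, some $\hat z_k\in\mathcal C$ is within $2\sqrt\sigma$ of $z_k$. There $|L_k|\ge1/2$, so \eqref{eq:lower} improves this distance to $\O^*(\sigma)$. Every other $z\in\mathcal C$ is at distance at least $\sqrt\sigma/2$ from $z_k$, and \eqref{eq:lower} gives $|L_k(z)|\preceq\sqrt\sigma$. The points $\hat z_k$ are distinct, because $L_k(z_j)=0$ for $j\ne k$.

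Let $\boldsymbol\delta_k$ be the coordinate vector corresponding to $\hat z_k$. Taking for $\y$ the conjugated coefficients of $L_k$, we find that
$$
1-\Pi_{kk}=\min_\y\big\{|V^*\y-\boldsymbol\delta_k|^2+\sigma|\y|^2\big\}\preceq\sigma .
$$
So $\hat z_k$ is kept. By \eqref{eq:capon}, each column of $V$ is within $\O^*(\sigma)$ of the span of the $K'$ vectors $\vv(z_j)$. Hence all but $K'$ singular values of $V$ are $\O^*(\sigma)$, and the trace of $\Pi$ is at most $K'+\O^*(\sigma)$. Since $\Pi\ge0$, at most $2|B_0|+1$ other points are kept.

Thus $\O(\gamma^6K)$ nodes, true or computed, are unmatched after Step~1. Take them as the set $Z$ in Lemma~\ref{lem:most}(a), and apply Lemma~\ref{lem:fit} with the isolating filter $L_k$. We get $\hat a_k=a_k+\O^*(\sigma)$ for all but $\O(\gamma^5K)$ indices.

In Step~3 we regard only these indices as matched. Lemmas~\ref{lem:most}(a) and~\ref{lem:fit}, now with $\pp_k$, give $\langle\bb_r,\w_k\rangle$ with error $\O^*(\sigma)$ for all but $\O(\gamma^4K)$ indices. The exceptional set does not depend on $r$. The three steps need intervals of lengths at most $3K/2+4T+2$, $K+4T+1$ and $K/2+4T+1$, which \eqref{eq:design} provides.

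Finally, the argument in Step~4 lies in $[-\pi/2,\pi/2]$ for the true parameters. So on $\mathcal G$ this step multiplies the errors by at most $P^c$.
\end{proof}

\subsection{Repairing a list}
We subtract the current estimate and treat the residual as a sparser signal, as is done in sparse Fourier transforms \cite{hikp}. Off the grid, a wrong entry may lie arbitrarily close to a true frequency. For this reason we search and test at different scales.

Let $M$ be a sufficiently large constant, and $\sigma=P^{-M}$. Let $s,J\ge1$ and $n=\lceil60(M+3)s\rceil$, and assume that $nJ\le K$. Draw independently $J$ \emph{search steps} from $\mathcal N(1/\sigma)$ and $J$ \emph{test steps} from $\mathcal N(3P)$. Put $\bt_0=0$ and $\bt_r=\ee_r/2$. For each step $\Delta'$, we sample at
\begin{equation}\label{eq:design2}
\bt_r+\ell\Delta',\qquad0\le r\le q,\quad0\le\ell\le3n+1 .
\end{equation}
These are $\O(qnJ)$ points in all. We write $z(\x)=e^{-i\langle\Delta',\x\rangle}$ and $\uu(\x)=(e^{-i\langle\bt_r,\x\rangle})_{r=0}^q$.

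\medskip\noindent\textbf{Algorithm 2.} The input is a list.
\begin{enumerate}
\item Let $g$ be $\tilde f$ minus all the terms in the list. For each search step, form $\phi$ from $g(\ell\Delta')$. For each strict local minimum $\hat z$ and each $r$, let $\xi^{(r)}$ be the fitted coefficient of $g(\bt_r+\ell\Delta')$ for the dictionary with the single entry $(1,\hat z)$. Record the point with coordinates $-2\arg(\xi^{(r)}/\xi^{(0)})$, $1\le r\le q$. Let $\mathcal X$ consist of these points and the frequencies in the list.
\item For $\x\in\mathcal X$, let $g_\x$ be $\tilde f$ minus those terms in the list with $|\hat\w-\x|\ge1/(3P)$. For each test step, apply \eqref{eq:fit} to the vector sequence $(g_\x(\bt_r+\ell\Delta'))_{r=0}^q$, with the single entry $(\uu(\x),z(\x))$. The test is \emph{passed} if $\mathcal E\le P^{c_2}\sigma$ and the fitted coefficient $\xi$ satisfies $|\xi|\ge1/(2P)$.
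\item Accept $\x$ if it passes more than $J/2$ tests. Its amplitude is the median of $\xi$ over the passed tests, taken separately for the real and imaginary parts. Return a maximal $1/(3P)$-separated set of accepted points, with their amplitudes.
\end{enumerate}

\begin{prop}\label{prop:repair}
Let $c_2$ be a sufficiently large absolute constant. Suppose that a $(\sigma^2,s)$-list and a function $\tilde f$ with $|\tilde f-f|\le\sigma$ on $\RR^q$ are fixed before the steps are drawn. There is a random variable $X\ge0$ with $\EE X\lesssim Ke^{-J/25}$ such that, outside an event of probability $2J/P$, Algorithm~2 returns a $(P^c\sigma,X)$-list. The exponent $c$ does not depend on $M$.
\end{prop}

\begin{proof}
Outside an event of probability $2J/P$, the search steps have length at most $P/\sigma$ and the test steps have length at most $3P^2$. The error estimates below assume these bounds. Each matched pair then cancels up to $\O^*(\sigma)$ at all the points \eqref{eq:design2}.

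\emph{The search.} Up to $\O^*(\sigma)$, the function $g$ is a sum of at most $s$ terms. Let $(A,\w)$ be a term of $f$ such that no frequency in the list is within $\sigma$ of $\w$. It is one of these terms, and the other frequencies are at distance at least $\sigma$ from $\w$. Call it \emph{lost} if the filter $L$ of Lemma~\ref{lem:one} exists for no search step. This has probability at most $10^{-J}$. If $L$ exists, Lemma~\ref{lem:nodes}, with the filters $L$ and $L/A$, gives a minimum $\hat z=z(\w)+\O^*(\sigma)$. Lemma~\ref{lem:fit}, with $\Lambda=\pp=L$, then gives $\xi^{(r)}=Ae^{-i\langle\bt_r,\w\rangle}+\O^*(\sigma)$. So every term which is not lost has a \emph{representative} in $\mathcal X$, at distance $\O^*(\sigma)$ from its frequency. Also, $|\mathcal X|\le K+s+J(n+1)\le4K$.

\emph{The tests.} The set $\mathcal X$ is independent of the test steps. Fix $\x\in\mathcal X$. At most one matched entry is within $1/(3P)$ of $\x$. Hence, up to $\O^*(\sigma)$, the function $g_\x$ is a sum of at most $s+1$ terms. At most one of them is at distance less than $1/(3P)$ from $\x$. If this \emph{near term} exists, it is a term $(A,\w)$ of $f$. Call a test step \emph{favorable} if the filter $L$ of Lemma~\ref{lem:one} exists for $\x$ and the frequencies of the other terms. Call $\x$ \emph{unlucky} if fewer than $3J/4$ steps are favorable. By \eqref{eq:hoeffding}, this has probability at most $e^{-J/25}$.

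Consider a favorable step. If $\x$ is a representative of $(A,\w)$, this is the near term. Lemma~\ref{lem:fit} applies with $\Lambda=L/L(z(\w))$, and with $\pp$ acting as $\Lambda$ on the component $r=0$. So the test is passed, by the choice of $c_2$.

Conversely, suppose that $\x$ is arbitrary and the test is passed. The minimizer in \eqref{eq:fit} has $\|p\|,|\xi|\preceq1$ and residual $\O^*(\sigma)$. Applying $L$ to the residual at $\ell=0$ gives
$$
\xi\,\uu(\x)=A\,p(z(\w))L(z(\w))\,\uu(\w)+\O^*(\sigma),
$$
where the main term on the right is absent if there is no near term. Since $|\xi|\ge1/(2P)$, a near term exists. The components with $r=0$ of $\uu(\x)$ and $\uu(\w)$ equal $1$, so division gives $\uu(\x)=\uu(\w)+\O^*(\sigma)$. Hence $|\x-\w|\preceq\sigma$. It follows that $p(z(\w))L(z(\w))=1+\O^*(\sigma)$ and $\xi=A+\O^*(\sigma)$.

\emph{The count.} If $\x$ is accepted and not unlucky, a strict majority of its passed tests are favorable. So $\x$ and its amplitude are within $\O^*(\sigma)$ of a term of $f$, and the separation in Step~3 leaves at most one such point for each term. A representative which is not unlucky is accepted. Therefore a term can remain unmatched only if it is lost, or if an unlucky point is at distance less than $1/(2P)$ from its frequency. We take for $X$ the number of lost terms plus twice the number of unlucky points.
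\end{proof}

We use Algorithm~2 twice, with independent steps, and with the parameters
\begin{equation}\label{eq:rounds}
(s_1,J_1)=\big(\gamma^3K,\lceil100\log\log K\rceil\big),\qquad(s_2,J_2)=\big(K/\log^2K,\lceil50\log K\rceil\big).
\end{equation}
The accuracies are $\sigma_1=P^{-M_1}$ and $\sigma_2=P^{-M_2}$, where $M_1$ and $M_2$ are absolute constants chosen below, with $h\le\sigma_1\le\sigma_2$. In both rounds $nJ\le\gamma K$ for large $K$.

\subsection{Refinement}
Let $\theta\in\RR^{(q+2)K'}$ be the vector of parameters of $f$. Let $\Phi(\theta)$ be the real vector made up of the values of $Y$, of the $Y_r$, and of $f$ on the test lines of both rounds.

\begin{prop}\label{prop:jacobian}
There is an absolute constant $c_3$ such that, if $\sigma_2$ is small, the following holds with probability at least $1-c\gamma$. The least singular value of $\Phi'(\theta)$ is at least $P^{-c_3}$, and $\|\Phi''\|\le P^{c_3}$ on the unit ball about $\theta$.
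\end{prop}

\begin{proof}
We work on $\mathcal G$, and discard the event that some test step is longer than $3P^2$. We have $D_r(\ell)=\sum_ka_k\chi(\langle\bb_r,\w_k\rangle)z_k^\ell$, where $\chi(t)=i(e^{-iht}-1)/h$. Here $\chi(t)=t+\O(ht^2)$, $\chi'(t)=1+\O(h|t|)$ and $|\chi''|\le1$. This gives the bound on $\Phi''$, uniformly in $h$.

For $j=0,1$, let $B_{j+1}$ consist of $B_j$ and the exceptional indices of Lemma~\ref{lem:most}(a) for $Z=\{z_k:k\in B_j\}$. Then $|B_2|\le c\gamma^4K\le s_1$. Let $B_3$ consist of those $k\in B_2$ for which no test step of the first round admits the filter of Lemma~\ref{lem:one}, for $\w_k$ and the other frequencies indexed by $B_2$. Define $B_4\subset B_3$ in the same way from the second round. By independence, $\EE|B_3|\le10^{-J_1}K$, and given $|B_3|\le s_2$ we have $\EE|B_4|\le10^{-J_2}K$. So $B_4$ is empty with probability at least $1-c\gamma$. We assume this.

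Let $\dot\theta$ be any unit vector, and denote derivatives in this direction by dots. Put $\eta=\sigma_2+|\Phi'(\theta)\dot\theta|$ and $\beta_k=\langle\Delta,\dot\w_k\rangle$. By \eqref{eq:Y},
\begin{equation}\label{eq:dotY}
\dot Y(\ell)=\sum_j(\dot\uu_j-i\ell\beta_j\uu_j)z_j^\ell=\O^*(\eta).
\end{equation}
Let $k\notin B_0$. By \eqref{eq:action}, the filter $\pp_k$ maps this sequence to $-i\beta_k\ell z_k^\ell$ plus a combination of the sequences $z_j^\ell$. The filter $(z-z_k)L_k(z)$ vanishes at all the nodes and has derivative $1$ at $z_k$. Applying it next, we get $|\beta_k|\preceq\eta$.

Let $k\notin B_1$, and let $\Lambda$ be its filter vanishing on the nodes of $B_0$. Then $L_k\Lambda$ has double zeros at those nodes. Applying it to the first component of \eqref{eq:dotY}, we get $|\dot a_k|\preceq\eta$. Consequently,
$$
\dot Y_r(\ell)=\sum_j\langle\bb_r,\dot\w_j\rangle\uu_jz_j^\ell+\sum_{j\in B_1}\langle\bb_r,\w_j\rangle(\dot\uu_j-i\ell\beta_j\uu_j)z_j^\ell+\O^*(\eta).
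$$
Let $k\notin B_2$, and now let $\Lambda$ be its filter vanishing on the nodes of $B_1$. Applying $\Lambda^2\pp_k$, we get $|\langle\bb_r,\dot\w_k\rangle|\preceq\eta$ for $2\le r\le q$. All these filters fit in the intervals of \eqref{eq:design}. Since $\dot w_{k,1}=2(\beta_k-\langle\bb_2,\dot\w_k\rangle)$ and $|\Delta_2|\ge1$, we conclude that
\begin{equation}\label{eq:dotsmall}
|\dot\w_k|+|\dot A_k|\preceq\eta
\end{equation}
for $k\notin B_2$.

Next let $k\in B_2\setminus B_3$, with the corresponding test step $\Delta'$ and filter $L$. The polynomial $L^2$ and its derivative are $\O^*(\eta)$ at $z(\w_j)$ for $j\in B_2\setminus\{k\}$. The terms of $\dot f$ with $j\notin B_2$ are already $\O^*(\eta)$ on the test lines. Applying $L^2$ to $\dot f(\bt_r+\ell\Delta')$ at $\ell=0$ therefore gives
$$
\dot A_k-iA_k\langle\bt_r,\dot\w_k\rangle-2iA_k\,z(\w_k)L'(z(\w_k))\langle\Delta',\dot\w_k\rangle=\O^*(\eta),\qquad0\le r\le q .
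$$
Subtracting the equation with $r=0$ from the others bounds $\dot\w_k$, and then $\dot A_k$. So \eqref{eq:dotsmall} holds for $k\notin B_3$. The same argument with the second round proves it for all $k$.

Thus $1=|\dot\theta|\preceq\sigma_2+|\Phi'(\theta)\dot\theta|$. Since $\sigma_2$ is small, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}
Let $c_4$ be at least the exponents $c$ in Propositions~\ref{prop:first} and~\ref{prop:repair}, and put $\varrho=P^{-2c_3}/8$. Choose $M_2$ so that $\sigma_2$ is small and $P^{c_4+1}\sigma_2\le\varrho$. Then put $M_1=2M_2+c_4$ and $h=P^{-2M_1-c_4}$. Let $\Omega$ consist of \eqref{eq:design} and the points \eqref{eq:design2} of both rounds. It has $(q+2)K/2+\O(q\gamma K)$ points on $\O(q\log K)$ lines, which proves \eqref{eq:count}. The length bounds used above give the aperture statement.

Proposition~\ref{prop:repair} requires noise which does not depend on the steps. We arrange this by rounding to a randomly shifted grid, a device used in \cite{saks}. Choose $\zeta$ uniformly in the square $[0,h^2]+i[0,h^2]$, independently of $\Omega$, and round the data to the nearest point of $\zeta+h^2(\ZZ+i\ZZ)$. Let $f^\#$ be the function obtained by rounding $f$ itself, so that $|f^\#-f|\le h^2$. With probability at least $1-c/P$, no value $f(\x)$, $\x\in\Omega$, is within $h^2P^{-4}$ of the boundary of a rounding cell. In this case the rounded data coincide with $f^\#$ on $\Omega$, for every noise with $\epsilon\le h^2P^{-4}$.

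Run Algorithm~1 and the two rounds of Algorithm~2 on $f^\#$. On $\mathcal G$, the first pass gives a $(\sigma_1^2,s_1)$-list. We apply Proposition~\ref{prop:repair} to each round, conditionally on $\zeta$ and on the earlier choices. In the first round $\EE X\lesssim K/\log^4K$, so the result is a $(\sigma_2^2,s_2)$-list with probability at least $1-c\gamma$. In the second round $\EE X\lesssim1/K$. Altogether, with probability at least $1-c\gamma$, we obtain a $(P^{c_4}\sigma_2,0)$-list. It has exactly $K'$ entries, and after relabeling it gives a vector $\theta^{(0)}$ with $|\theta^{(0)}-\theta|\le\varrho$.

Now form $\tilde\Phi$ from the data before rounding, so that $|\tilde\Phi-\Phi(\theta)|\preceq\epsilon/h$. With $\mathcal J=\Phi'(\theta^{(0)})$ and its pseudoinverse $\mathcal J^+$, iterate
$$
\theta^{(j+1)}=\theta^{(j)}+\mathcal J^+\big(\tilde\Phi-\Phi(\theta^{(j)})\big).
$$
On the event of Proposition~\ref{prop:jacobian}, $\Phi'$ varies by at most $P^{-c_3}/4$ on the ball of radius $\varrho$ about $\theta$. So $\mathcal J^+\mathcal J=\mathrm{Id}$ and $\|\mathcal J^+\|\le2P^{c_3}$. As long as $\theta^{(j)}$ is in this ball,
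$$
|\theta^{(j+1)}-\theta|\le\tfrac12|\theta^{(j)}-\theta|+P^c\epsilon/h .
$$
If $C$ is large and $\epsilon\le P^{-C}$, the iterates stay in the ball, and $|\theta^{(j)}-\theta|\le2^{-j}\varrho+2P^c\epsilon/h$. This proves \eqref{eq:error}. None of the events we have used depends on the noise.

The method computes the local minima of $1+J_1+J_2$ trigonometric polynomials of degree $\O(K)$. Everything else is linear algebra, sorting and evaluation of elementary functions, on polynomially many arrays of size polynomial in $qK$.\qed

\section{Conclusions}
In every dimension $q\ge2$, the number of nonadaptive samples needed for robust and tractable exponential analysis is asymptotically $(q+2)K/2$, the same as for identification from exact data. No knowledge of the signal is needed to choose the lines. One random direction resolves almost all the terms, and a vanishing fraction of the samples in other directions resolves the rest. It remains open whether $(3/2+o(1))K$ samples suffice for the same guarantee when $q=1$, and how small the exponent $C$ can be.

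\end{document}
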